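\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\VC}{\mathrm{VCdim}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Notes on Classes that Rarely Shatter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept class that shatters no pair of instances is, after relabeling, a
family of branches of a tree, and its samples compress into one instance
\cite{BD}. A single shattered pair destroys this hypothesis. Given a
distribution on the instances, it is natural to assume only that $d+1$ random
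instances are shattered with probability at most $\delta$. How small must
$\delta$ be for all the concepts to lie within distance $\eps$ of one class of
VC-dimension $d$?

Our first result is that for $d=1$ the answer is $\Theta(\eps^2)$. Both the tree
structure and the compression survive with error $O(\sqrt\delta)$, and this
order is optimal.

Our second result is that the expected extension, $\delta\approx\eps^{d+1}$,
fails for every $d\ge2$. For each $\eta>0$ we construct classes with
$\delta\le\eps^{d(2^d-1)-\eta}$ all of whose $\eps$-approximations have
VC-dimension $\Omega(\log(1/\eps))$. For $d=2$ we prove that the exponent $6$ is
an exact threshold: above it dimension $2$ always suffices, and below it no
bounded dimension does. For larger $d$ the exponent is optimal up to a factor
of $15/7$.
\end{abstract}

\section{Preliminaries: Shattering probabilities and covers}

A concept class is a nonempty family $H$ of subsets of a domain $\X$, which we
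also regard as $\{0,1\}$-valued functions. It \emph{shatters} $Y\subseteq\X$ if
every subset of $Y$ has the form $h\cap Y$ with $h\in H$, and $\VC(H)$ is the
largest size of a shattered set. By Sauer's lemma \cite{Sauer}, a class of
VC-dimension at most $d$ has at most $\sum_{i\le d}\binom mi\le(m+1)^d$ traces on
$m$ instances. We write $[n]=\{1,\dots,n\}$.

The domain is finite and carries an arbitrary probability distribution $\mu$.
Infinite domains are treated at the end of the paper.

\begin{definition}
The \emph{shattering probability} $\rho_k(H)$ is the probability that $k$
independent draws from $\mu$ are distinct and form a set shattered by $H$.

The distance between $h$ and $h'$ is $\mu(h\sd h')$. A class $H'$, not
necessarily contained in $H$, is an \emph{$\eps$-cover} of $H$ if every $h\in H$
is within distance $\eps$ of a member of $H'$.
\end{definition}

Shattering probabilities serve as a distribution-dependent substitute for the
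VC-dimension in active learning \cite{Hanneke} and in prediction with
abstention \cite{GHMS}, whose notation we use. We ask when a small shattering
probability is explained by a nearby class of small dimension.

\begin{definition}
The \emph{stability exponent} $a_d$ is the infimum of the numbers $a$ with the
following property. For all sufficiently small $\eps$, and all $\X$, $\mu$ and
$H$ with $\rho_{d+1}(H)\le\eps^a$, the class $H$ has an $\eps$-cover of
VC-dimension at most $d$.
\end{definition}

A class may be completely unconstrained on a small part of the domain. This
gives $a_d\ge d+1$.

\begin{claim}\label{cl:cube}
Let $d,D\ge1$, $0<\delta\le1$ and $0<\eta<1/2$. Some class with
$\rho_{d+1}\le\delta$ has no $(\frac12-\eta)\delta^{1/(d+1)}$-cover of
VC-dimension at most $D$.
\end{claim}

\begin{proof}
Spread mass $\delta^{1/(d+1)}$ evenly over $[n]$, put the rest on one more
instance, and let $H=2^{[n]}$. A class of dimension $D$ has at most $(n+1)^D$
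traces on $[n]$. By Hoeffding's inequality, each trace is within Hamming
distance $(\frac12-\eta)n$ of at most an $e^{-2\eta^2n}$ fraction of $H$. Take
$n$ large.
\end{proof}

The closest earlier result that we know is the removal lemma of Alon, Fischer
and Newman \cite{AFN}; see also \cite{AB}. It concerns a finite family of
forbidden binary patterns, closed under permuting rows and columns. If an
$\eps$ fraction of the entries of a matrix must be changed to remove the
patterns, then they occur with density polynomial in $\eps$. Shattered sets of
size $d+1$ form such a family. That lemma controls the average concept rather
than every concept, and it does not determine the degree of the polynomial.
Its main tool carries an exponent $O(k^2)$ for $k\times k$ patterns, where here
$k=2^{d+1}$. We will prove
\[
a_1=2,\qquad a_2=6,\qquad d(2^d-1)\le a_d\le d(2^{d+1}-1)\quad(d\ge3).
\]

\section{A structure theorem for classes with few shattered pairs}

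\begin{definition}
A partial order $\preceq$ on $\X$ is a \emph{tree ordering} if each set
$\{y:y\preceq x\}$ is a chain. A \emph{branch} is a downward closed chain,
possibly empty.
\end{definition}

Branches shatter no pair. Indeed, two instances on a common branch are
comparable, and no branch contains only the larger one. Ben-David's structure
theorem \cite{BD} is the converse: if $\VC(H)\le1$ and $f\in H$, then the sets
$h\sd f$, $h\in H$, are branches of one tree ordering. In the language of
compatible splits, such a representation goes back to Buneman \cite{Buneman}.
The next theorem extends it to every class.

\begin{theorem}\label{thm:tree}
For every class $H$ and every $f\in H$ there is a tree ordering of $\X$ such
that each $h\in H$ has a branch $b_h\subseteq h\sd f$ with
\[
\mu\bigl((h\sd f)\setminus b_h\bigr)\le10\sqrt{\rho_2(H)}.
\]
In particular, $H$ has a $10\sqrt{\rho_2(H)}$-cover of VC-dimension at most $1$.
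\end{theorem}

By Claim~\ref{cl:cube} the constant $10$ cannot be replaced by one below $1/2$.
Hence $a_1=2$. The statement resembles the bound on the Urysohn width of a
manifold by a root of its volume \cite{Guth}, with $\rho_2$ in the role of area.

\begin{proof}
The class $\{h\sd f:h\in H\}$ contains $\emptyset$ and shatters the same sets as
$H$. Apply Lemma~\ref{lem:tree} to it. The cover is $\{f\sd b_h:h\in H\}$.
\end{proof}

In the lemma, $\mu$ is any nonnegative weight function. For $Y\subseteq\X$ let
$\sigma(Y)$ be the sum of $\mu(x)\mu(y)$ over the ordered pairs $(x,y)$ of
distinct elements of $Y$ that $H$ shatters. The proof starts from the order
used in \cite{BD}. It cuts that order along a shifted grid, as in \cite{HM}, and
recurses off a heavy path, as in \cite{ST}.

\begin{lemma}\label{lem:tree}
If $\emptyset\in H$, there is a tree ordering of $\X$ in which every $h\in H$
contains a branch $b_h$ with $\mu(h\setminus b_h)\le10\sqrt{\sigma(\X)}$.
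\end{lemma}

\begin{proof}
We use induction on $|\X|$ and write $\sigma=\sigma(\X)$. An instance that has
weight zero, or lies in no concept, can be made incomparable to all others and
left out of every $b_h$. So assume that there is no such instance.

Fix an enumeration of $\X$. For $x\ne y$, write $x<y$ if every concept containing
$y$ contains $x$ and, in case the converse also holds, $x$ is enumerated before
$y$. This is a strict partial order, and every concept is downward closed in
it. Since $\emptyset\in H$, two instances in a common concept are comparable or
form a shattered pair. If $\sigma=0$, all concepts are therefore chains. Then
$\le$ is a tree ordering and we take $b_h=h$.

Suppose that $\sigma>0$. Define
\[
\ell(x)=\mu\{z:z<x\},\qquad
u(x)=\ell(x)+\mu\{z\ne x:\{x,z\}\text{ is shattered}\}.
\]
Then $\sum_x\mu(x)(u(x)-\ell(x))=\sigma$. By the previous paragraph,
\begin{equation}\label{eq:below}
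\text{if $x\in h\in H$ and $B\subseteq h$ has no element $z\ge x$, then }
\mu(B)\le u(x).
\end{equation}

\medskip\noindent\textbf{Levels.}
Put $\tau=\sqrt{\sigma/2}$. Let $D$ be the set of $x$ for which $[\ell(x),u(x)]$
meets the grid $\theta+\tau\mathbb Z$. For uniform $\theta\in[0,\tau)$ the expected
weight of $D$ is at most $\sigma/\tau$. Fix $\theta$ with $\mu(D)\le\sigma/\tau$.

For $x\notin D$ there is an integer $j$ with
$[\ell(x),u(x)]\subseteq(\theta+j\tau,\theta+(j+1)\tau)$. Give $x$ level $2j$ if
$\mu(x)\le\tau$, and level $2j+1$ otherwise. Instances of $D$ have no level. Let
$h_i$ be the part of a concept $h$ on level $i$, and define $h_{<i}$, $h_{\le i}$
and $h_{>i}$ similarly. The levels have three properties.

\begin{itemize}
\item[(a)] \emph{If $h,k\in H$ share an instance of level $i$, then
$h_{<i}=k_{<i}$. If $i$ is odd, then also $h_i=k_i$.}

Let $x\ne y$ lie in a common concept. Suppose that $y$ has a higher level than
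$x$, or that both have the same odd level. In either case
$\ell(y)+\mu(y)>u(x)$. Applying \eqref{eq:below} to $B=\{z:z\le y\}$ shows that
$x<y$. The first assertion follows because concepts are downward closed. For
the second, a concept has at most one instance on each odd level, since two
would satisfy both $x<y$ and $y<x$.

\item[(b)] \emph{If $i$ is even, then $\mu(h_i)\le2\tau$ for all $h\in H$.}

Assume $h_i\ne\emptyset$. Let $x$ be maximal and $x_0$ minimal in $h_i$. The sets
$h_i\setminus\{x\}$ and $\{z:z<x_0\}$ are disjoint subsets of $h$ with no element
$z\ge x$. By \eqref{eq:below}, $\mu(h_i)\le\mu(x)+u(x)-\ell(x_0)\le2\tau$.

\item[(c)] \emph{No shattered pair in $\X\setminus D$ has a member of odd level.}

If $\{x,y\}$ is such a pair, then $\mu(y)\le u(x)-\ell(x)<\tau$, and likewise
$\mu(x)<\tau$.
\end{itemize}

\medskip\noindent\textbf{A heavy path.}
For $h\in H$ and a level $i$, put
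\[
Y(h,i)=\bigcup\{k_{>i}:k\in H,\ k_{\le i}=h_{\le i}\}.
\]
This set depends only on $i$ and $h_{\le i}$. By (a), $Y(h,i)$ and $Y(k,i)$ are
disjoint when $h_{\le i}\ne k_{\le i}$.

Choose $g\in H$ by going up through the levels. At level $i$, consider the
concepts that agree with the choices made so far, take one that maximizes
$\sigma(Y(\cdot,i))$, and let $g_i$ be its part on level $i$.

Suppose that $i$ is the lowest level on which a concept $h$ differs from $g$.
Then $Y(h,i)$ and $Y(g,i)$ are disjoint and
$\sigma(Y(h,i))\le\sigma(Y(g,i))$, so $\sigma(Y(h,i))\le\sigma/2$. Define the
\emph{piece} of $h$ by
\[
Z(h)=\begin{cases}Y(h,i)&\text{if $i$ is even,}\\
Y(h,i)\cup h_i&\text{if $i$ is odd.}\end{cases}
\]
By (c), $\sigma(Z(h))\le\sigma/2$, and in particular $Z(h)\ne\X$. By (a), every
concept $k$ that meets $Z(h)$ satisfies $k_{\le i}=h_{\le i}$. Such a $k$ first
differs from $g$ on the same level $i$, and $Z(k)=Z(h)$. Hence distinct pieces
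are disjoint, no piece meets $g$, and each nonempty piece determines its
level~$i$.

\medskip\noindent\textbf{The ordering.}
Arrange $g\setminus D$ in a chain along which the levels do not decrease. On
each piece $Z$, use the tree ordering that the induction hypothesis gives for
$\{h\cap Z:h\in H\}$. Place all of $Z$ above $g_{<i}$, where $i$ is the level of
$Z$. Add no other relations. The result is a tree ordering of $\X$.

If $h$ agrees with $g$ on all levels, take $b_h=g\setminus D$. Otherwise let $i$
be the lowest level on which they differ. Let $b_h$ consist of $g_{<i}=h_{<i}$
together with the branch provided for $h\cap Z(h)$. This is a branch contained
in $h$. Since $h_{>i}\subseteq Z(h)$, an instance of $h\setminus b_h$ lies in $D$,
or lies in $h_i$ with $i$ even, or was omitted inside $Z(h)$. Thus
\[
\mu(h\setminus b_h)\le\frac\sigma\tau+2\tau+10\sqrt{\sigma/2}
=7\sqrt{2\sigma}\le10\sqrt\sigma.\qedhere
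\]
\end{proof}

\subsection{Approximate compression into one instance}

The compression scheme of \cite{BD} extends along with the tree.

\begin{corollary}
For every $H$ and $\mu$ there is a scheme that retains at most one unlabeled
instance of a sample and has the following guarantee. For every $h\in H$ and
every sample size, on an i.i.d.\ sample from $\mu$ labeled by $h$, the expected
fraction of wrongly reconstructed labels is at most $10\sqrt{\rho_2(H)}$.
\end{corollary}

\begin{proof}
Use the ordering of Theorem~\ref{thm:tree}. Decode the empty message as $f$ and
an instance $x$ as $f\sd\{y:y\preceq x\}$. The compressor chooses the available
message that makes the fewest errors on the sample. One available message is
the highest sample instance in $b_h$, or the empty message if there is none.
Its decoding agrees with $f\sd b_h$ on the sample, so it errs only inside the
fixed set $(h\sd f)\setminus b_h$.
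\end{proof}

Retaining any fixed number of labeled instances does not improve the order of
this bound. On the class of Claim~\ref{cl:cube} with $d=1$, such a scheme has
only polynomially many outputs in $n$. For large $n$, some concept is then at
distance more than $(\frac12-\eta)\sqrt\delta$ from all of them, and long samples
exhibit this error.

\section{Few shattered triples may not give a cover of bounded dimension}

\subsection{Further preliminaries}

From now on $d\ge2$ is fixed, and constants may depend on it. Put
\[
v=3\ \text{ if }d=2,\qquad v=2^{d+1}-1\ \text{ if }d\ge3.
\]
A list of concepts divides the domain into \emph{cells}. Two instances are in
the same cell if every concept on the list gives them the same label.

\begin{theorem}[Keevash, Leader, Long and Wagner \cite{KLLW}; Assouad
\cite{Assouad}]\label{thm:cells}
There is a constant $B$ such that any $n\ge1$ concepts from a class of
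VC-dimension at most $d$ have at most $Bn^v$ nonempty cells.
\end{theorem}

To match this with the cited statements, identify each cell with the set of
indices of the concepts containing it. We get a family of subsets of $[n]$ in
which no $d+1$ members have all $2^{d+1}$ regions of their Venn diagram nonempty.
For $d=2$, Theorem~1.2 of \cite{KLLW} says that such a family has $O(n^3)$
members. For any $d$, such a family cannot shatter $2^{d+1}$ indices
\cite{Assouad}, and Sauer's lemma applies.

We also need Dudley's packing argument \cite{Dudley}, which tolerates rare
shattered sets.

\begin{lemma}\label{lem:pack}
Let $a>d+1$, and let $\eps$ be small enough in terms of $a$ and $d$. If
$\rho_{d+1}(H)\le\eps^a$, then any subset of $H$ with pairwise distances greater
than $\eps$ has at most $\eps^{-a}$ members.
\end{lemma}

\begin{proof}
Suppose that there are $N=\lfloor\eps^{-a}\rfloor+1$ such concepts. Fix $b$ with
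$1<b<a/(d+1)$ and draw $m=\lceil\eps^{-b}\rceil$ instances. The probability that
two of the concepts agree on the sample is at most $N^2e^{-\eps m}$. The
probability that the sample contains a shattered set of size $d+1$ is at most
$m^{d+1}\eps^a$. Both tend to zero with $\eps$. On a sample where neither event
occurs, Sauer's lemma gives $N\le(m+1)^d<\eps^{-a}$, a contradiction.
\end{proof}

A maximal subset of this kind is an $\eps$-cover. So under the hypothesis of the
lemma there is always an $\eps$-cover of VC-dimension at most $a\log_2(1/\eps)$,
simply because it has so few members.

\subsection{A class that rarely shatters and has no simple cover}

This counting bound cannot be improved, apart from the constant, for any
exponent $a$ between $d+1$ and $d(2^d-1)$.

\begin{theorem}\label{thm:lower}
For every $d\ge2$ and $\eta>0$ there is $c>0$ with the following property. For
all sufficiently small $\eps$ there is a class $H$, over a finite domain with
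the uniform distribution, such that
\[
\rho_{d+1}(H)\le\eps^{\,d(2^d-1)-\eta}
\]
and every $\eps$-cover of $H$ has VC-dimension at least $c\log(1/\eps)$.
\end{theorem}

The domain will consist of many shattered blocks, arranged so that every
shattered set of size $d+1$ lies within one block. Planting many copies of a
pattern without creating further ones is the method of Ruzsa and Szemer\'edi
\cite{RS}, based on Behrend's spheres \cite{Behrend}. For $d=2$, our system of
blocks is of the kind built by Alon and Shapira \cite{AS}: an $r$-uniform
hypergraph on $N$ vertices with $N^{3-o(1)}$ edges, no three of which span at
most $3r-5$ vertices. To handle every $d$ we fix a whole Gram matrix, and show
in Lemma~\ref{lem:rigid} that this makes the pattern of a shattered set rigid.

\begin{proof}
Put $t=2^d-1$. Let $n$, $M$ and $L\ge4$ be positive integers, to be chosen at
the end, and put $r=2^L$.

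\medskip\noindent\textbf{The class.}
Consider the $M^{nt}$ vector-valued polynomials
\[
p(z)=w_0+w_1z+\dots+w_{t-1}z^{t-1},\qquad w_0,\dots,w_{t-1}\in[M]^n.
\]
The Gram matrix $(\langle w_s,w_{s'}\rangle)_{s,s'}$ takes at most $(nM^2)^{t^2}$
values. So there is a set $A$ of these polynomials with a common Gram matrix
and
\begin{equation}\label{eq:A}
|A|\ge M^{nt-2t^2}/n^{t^2}.
\end{equation}
For all real $z,z'$, the number $\langle p(z),p(z')\rangle$ is the same for every
$p\in A$.

For $j\in[r]$, the value $p(j)$ lies in $U=[tr^tM]^n$. Write $N=|U|$. List the
subsets of $[L]$ as $T_1,\dots,T_r$. The domain is $\X=A\times[L]$, its
\emph{blocks} are the sets $\{p\}\times[L]$, and $H$ consists of the concepts
\[
h_{j,y}=\{(p,i):p(j)=y,\ i\in T_j\},\qquad j\in[r],\ y\in U.
\]
By Lemma~\ref{lem:rigid} below, every shattered set of size $d+1$ lies in one
block. Hence
\begin{equation}\label{eq:rho}
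\rho_{d+1}(H)\le|A|^{-d}.
\end{equation}

\medskip\noindent\textbf{Its covers.}
Suppose that $32N\eps\le1$, and let $H'$ be an $\eps$-cover. We show that
$\VC(H')>L/16$. For each $(j,y)$ choose $h'_{j,y}\in H'$ within distance $\eps$ of
$h_{j,y}$. Then
\[
\sum_{j,y}|h_{j,y}\sd h'_{j,y}|\le rN\eps|A|L\le|A|\cdot\frac{rL}{32}.
\]
Some block $\{p\}\times[L]$ contributes at most $rL/32$ to this sum. Identify it
with $[L]$, so that the trace of $h_{j,p(j)}$ on it is $T_j$. For at least $r/2$
indices $j$, the trace of $h'_{j,p(j)}$ differs from $T_j$ in at most $L/16$
places.

Let $V=\sum_{i\le L/16}\binom Li$. The entropy bound for binomial sums gives
$V\le2^{0.34L}$. If $\VC(H')\le L/16$, then $H'$ has at most $V$ traces on the
block, and each is within Hamming distance $L/16$ of $V$ subsets. This would
give $2^{L-1}\le V^2\le2^{0.68L}$, which is false for $L\ge4$.

\medskip\noindent\textbf{The parameters.}
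Fix $n>2t$ so large that $dt(1-\frac1n)(1-\frac{2t}n)>dt-\eta$. Given a small
$\eps$, put
\[
K=(32\eps)^{-1/n},\qquad
L=\Bigl\lfloor\frac{\log_2K}{nt}\Bigr\rfloor,\qquad
M=\Bigl\lfloor\frac{K^{1-1/n}}t\Bigr\rfloor.
\]
Then $r^t\le K^{1/n}$, so $N\le K^n=1/(32\eps)$. Also $L/16\ge c\log(1/\eps)$ for a
constant $c>0$ depending on $n$ and $t$. By \eqref{eq:A},
\[
|A|\ge c'\eps^{-t(1-1/n)(1-2t/n)},
\]
where $c'>0$ does not depend on $\eps$. For small $\eps$, \eqref{eq:rho} now
yields $\rho_{d+1}(H)\le\eps^{dt-\eta}$.
\end{proof}

\begin{lemma}\label{lem:rigid}
If the class above shatters $d+1$ distinct instances
$(p_0,i_0),\dots,(p_d,i_d)$, then $p_0=\dots=p_d$.
\end{lemma}

\begin{proof}
For each nonempty $I\subseteq\{0,\dots,d\}$, choose a concept $h_{j_I,y_I}$ that
contains $(p_k,i_k)$ exactly when $k\in I$. Then $p_k(j_I)=y_I$ for all $k\in I$.

Suppose that $I$ and $J$ share an element $k$. Then $y_I$ and $y_J$ are both
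values of $p_k$. Since $p_k$ and $p_0$ have the same Gram matrix,
\begin{equation}\label{eq:gram}
\langle y_I,y_J\rangle=\langle p_0(j_I),p_0(j_J)\rangle.
\end{equation}
This includes the case $I=J$. If $I\ne J$, then moreover $j_I\ne j_J$. Otherwise
we would have $y_I=y_J$, and one concept would cut out both $I$ and $J$.

We claim that $y_I=p_0(j_I)$ for every nonempty $I$. This is known when
$0\in I$. For $I\subseteq[d]$ we use downward induction on $|I|$. Put $s=d-|I|$,
and let $\mathcal F$ consist of
\begin{itemize}
\item the $2^d-2^s$ sets that contain $0$ and meet $I$, and
\item the $2^s-1$ subsets of $[d]$ that properly contain $I$.
\end{itemize}
Then $|\mathcal F|=t$, and the claim holds for every $J\in\mathcal F$. Any two
members of $\mathcal F\cup\{I\}$ intersect. In particular the $t$ numbers $j_J$,
$J\in\mathcal F$, are distinct. As $p_0$ has degree less than $t$, Lagrange
interpolation gives real numbers $\alpha_J$ with
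$p_0(j_I)=\sum_{J\in\mathcal F}\alpha_Jp_0(j_J)$. Expanding the square and applying
\eqref{eq:gram} to every term, we get
\[
\Bigl\|y_I-\sum_{J\in\mathcal F}\alpha_Jy_J\Bigr\|^2
=\Bigl\|p_0(j_I)-\sum_{J\in\mathcal F}\alpha_Jp_0(j_J)\Bigr\|^2=0.
\]
Therefore $y_I=\sum\alpha_Jy_J=\sum\alpha_Jp_0(j_J)=p_0(j_I)$, which proves the
claim.

For each $k$, the polynomials $p_k$ and $p_0$ now agree at the $2^d$ distinct
points $j_I$ with $k\in I$. Their degrees are less than $t$, so they are equal.
\end{proof}

Only the average error over the pairs $(j,y)$ was used in bounding $\VC(H')$. So
the example also applies to the weaker notion of distance in \cite{AFN}, the
fraction of matrix entries changed.

\subsection{The exponent 6 is optimal}

\begin{theorem}\label{thm:upper}
For every $d\ge2$ there is a constant $C$ such that, for $0<\eps\le1/2$, every
class $H$ with $\rho_{d+1}(H)\le\eps^{dv}$ has a $C\eps\log(1/\eps)$-cover of
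VC-dimension at most $d$.
\end{theorem}

As in \cite{AFN,AB}, we replace each instance by a similar representative. To
obtain the exponent $dv$, we select the representatives greedily from a sample
that is large enough to contain shattered sets, and we use a different prefix
of that sample at each scale.

\begin{proof}
By increasing $C$ we may assume that $\eps$ is small. Put $\delta=\eps^{dv}$, and
note that $dv\ge2(d+1)$. By Lemma~\ref{lem:pack}, at the cost of an additional
error $\eps$ we may pass to a subclass and assume $|H|\le1/\delta$. Put
\[
M=\lceil\eps^{-v}\rceil,\qquad
\lambda=\lceil\ln(2M/\delta)\rceil=O(\log(1/\eps)).
\]
Draw $x_1,x_2,\dots$ independently from $\mu$. Accept $x_i$ unless it forms a
shattered set of size $d+1$ with some $d$ earlier draws, accepted or not. Let
$S_m$ be the set of instances accepted in the first $m$ draws, and let $S=S_M$.
No $d+1$ members of $S$ are shattered, since the last of them to be accepted
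would have been rejected. So for any map $\pi:\X\to S$, the class
$\{h\circ\pi:h\in H\}$ has VC-dimension at most $d$. We will choose $S$ and $\pi$
so that every $h\circ\pi$ is close to $h$.

\medskip\noindent\textbf{The cells that $S$ misses have small measure.}
Let $e_n$ be the maximum, over all lists of $n$ concepts, of the total measure
of the cells disjoint from $S$. We claim that
\begin{equation}\label{eq:miss}
\E\,e_n=O\bigl((\eps n)^2\bigr)\qquad\text{for }\lambda\le n\le1/\eps.
\end{equation}
We use the double sample argument of \cite{VC}. Let
$m=\lceil(n^v/\delta)^{1/(d+1)}\rceil$, so that $m\le M$. Call one of the first
$2m$ draws \emph{bad} if it belongs to a shattered subset of
$\{x_1,\dots,x_{2m}\}$ of size $d+1$, and \emph{good} otherwise. Each draw is bad
with probability at most $(2m)^d\delta$. A good draw in the first half belongs
to $S_m$.

Given a list of $n$ concepts, call a good draw \emph{lonely} if all the good
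draws in its cell are in the second half. Let $\Lambda$ be the largest number of
lonely draws for any list. After the first half is drawn, choose the list that
maximizes the measure of the cells disjoint from $S_m$. That measure is at
least $e_n$, because $S_m\subseteq S$. Each draw of the second half that falls
in one of those cells is bad or lonely. Hence
\[
m\,\E\,e_n\le m(2m)^d\delta+\E\,\Lambda.
\]

To bound $\E\,\Lambda$, fix the $2m$ draws and shuffle them uniformly at random.
Shuffling does not affect which draws are good. The restriction of $H$ to the
good draws has VC-dimension at most $d$. By Theorem~\ref{thm:cells}, the cells
of each list divide the good draws into at most $Bn^v$ groups. The lonely
draws form a union of such groups. So they form one of at most
$Q=|H|^n2^{Bn^v}$ sets of draws, all determined before the shuffle. A fixed set
of at least $k$ draws lands entirely in the second half with probability at
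most $2^{-k}$. Thus
\[
\E\,\Lambda\le\sum_{k\ge1}\min\{1,Q2^{-k}\}\le\log_2Q+2=O(n^v),
\]
where we used $\ln|H|\le\lambda\le n$. Altogether
\[
\E\,e_n=O(m^d\delta+n^v/m)=O\bigl((\eps n)^{dv/(d+1)}\bigr),
\]
which implies \eqref{eq:miss}.

\medskip\noindent\textbf{Fixing $S$.}
Let $J$ be the largest integer with $\lambda2^J\le1/\eps$, and put
\[
W=2^{-J}+2\sum_{j=1}^J2^{-j}e_{\lambda2^j}.
\]
By \eqref{eq:miss}, $\E\,e_{\lambda2^j}=O(4^{j-J})$. So
$\E\,W=O(2^{-J})=O(\eps\lambda)$.

Let $m_0=\lceil\eps^{-3/2}\rceil\le M$. The first $m_0$ draws miss some instance
of mass greater than $\eps$ with probability at most $\eps^{-1}e^{-\eps m_0}$.
They contain a shattered set of size $d+1$ with probability at most
$m_0^{d+1}\delta$. Both bounds tend to zero with $\eps$. By Markov's inequality we
can therefore fix an outcome in which $W=O(\eps\lambda)$ and $S$ contains every
instance of mass greater than $\eps$.

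\medskip\noindent\textbf{Choosing $\pi$.}
Let $\nu$ be any distribution on $H$, and put
\[
\Delta(x)=\min_{s\in S}\nu\{h:h(x)\ne h(s)\}.
\]
Suppose that $\Delta(x)>2^{-j}$, and draw a list of $\lambda2^j$ concepts
independently from $\nu$. The cell of $x$ is disjoint from $S$ with probability
at least $1-Me^{-\lambda}\ge1/2$. Averaging over $x$ gives
$\mu\{\Delta>2^{-j}\}\le2e_{\lambda2^j}$. Since
\[
\Delta\le2^{-J}+\sum_{j=1}^J2^{-j}\mathbf 1[\Delta>2^{-j}],
\]
the $\mu$-average of $\Delta$ is at most $W$. Thus for every $\nu$ there is a map
$\pi:\X\to S$, equal to the identity on $S$, for which the $\nu$-average distance
between $h$ and $h\circ\pi$ is at most $W$.

By the minimax theorem there is a distribution on such maps under which every
$h\in H$ has expected distance at most $W$ from $h\circ\pi$. These expectations
depend only on the marginal law of each $\pi(x)$. So we may draw the values
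$\pi(x)$ independently. The distance
\[
Z_h=\sum_{x\notin S}\mu(x)\,\mathbf 1[h(\pi(x))\ne h(x)]
\]
is then a sum of independent terms in $[0,\eps]$. From $e^z\le1+2z$ on $[0,1]$ we
obtain $\E\exp(Z_h/\eps)\le\exp(2W/\eps)$, and hence
\[
\Pr[Z_h>2W+\eps\lambda]\le e^{-\lambda}<1/|H|.
\]
Some $\pi$ therefore has $Z_h\le2W+\eps\lambda=O(\eps\log(1/\eps))$ for all
$h\in H$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give $d(2^d-1)\le a_d\le dv$. For
$d\ge3$ the two sides differ by a factor of at most $15/7$, and we do not know
the exact value. For $d=2$ they coincide.

\begin{corollary}
Fix $a>3$. Let $D_a(\eps)$ be the least $D$ such that every class with
$\rho_3\le\eps^a$ has an $\eps$-cover of VC-dimension at most $D$. For all
sufficiently small $\eps$,
\[
D_a(\eps)=\Theta(\log(1/\eps))\ \text{ if }a<6,\qquad
D_a(\eps)\le2\ \text{ if }a>6.
\]
\end{corollary}

\begin{proof}
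For $a<6$, combine Lemma~\ref{lem:pack} with Theorem~\ref{thm:lower}. For $a>6$,
apply Theorem~\ref{thm:upper} with $\eps^{a/6}$ in place of $\eps$.
\end{proof}

Could the measurability problem exhibited in \cite{BD} spoil these covers on an
infinite domain? It defeats the double sample argument there, and we have just
used that argument. Nevertheless, the covers persist. Let $H$ be any class of
measurable sets in any probability space. Define $\rho_k(H)$ as the supremum of
$\rho_k$ over the finite subclasses of $H$, for which the relevant events are
measurable.

A finite subclass lives on the finite domain formed by its cells. So
Theorem~\ref{thm:tree} or Theorem~\ref{thm:upper} gives all finite subclasses
$\gamma$-covers of VC-dimension at most $d$, with a common $\gamma>0$. Concepts at
pairwise distances greater than $3\gamma$ then have approximations at pairwise
distances greater than $\gamma$ in a class of VC-dimension at most $d$. By
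Dudley's packing bound \cite{Dudley}, their number is bounded in terms of $d$
and $\gamma$. Hence $H$ contains a finite maximal set of such concepts, and a
$\gamma$-cover of that set is a $4\gamma$-cover of $H$. The bounds on covers in
both theorems thus hold on arbitrary probability spaces, with the constants
multiplied by four.

\end{document}
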